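# Near-Optimality of Poisson Samples for State Estimation in Stationary Random Fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A mean square continuous, stationary random field on $\mathbb R^d$, with known mean and covariance, is observed at the points of an independent Poisson process and reconstructed by kriging. We compare the error with that of linear estimation from arbitrary observations, which may be tailored to the covariance. Let $0<\delta<1/4$, and suppose that such observations attain a given accuracy outside a fraction $\delta$ of space. Then Poisson samples at $1/(1-4\delta)$ times their rate attain that accuracy too, outside a fraction $\delta$ and up to a factor depending only on $\delta$. This holds for every spectrum and every dimension. It rests on a lower bound for the Gram determinant of arbitrary exponentials at uniform random points. Bounds in mean square are proved when the spectral tail decays regularly, or when the frequency band satisfies a geometric condition in one direction. The mean square problem for arbitrary spectra is left open.

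KEY WORDS AND PHRASES: random field, Poisson samples, state estimation, kriging, random Vandermonde determinant

## 1. Introduction

Poisson samples can be taken with no knowledge of the field being sampled. We ask how much accuracy of reconstruction is given up in return.

Let $Y$ be a real, $L^2$-stationary random field on $\mathbb R^d$ with mean zero and continuous covariance function
$$R(x)=\int e^{2\pi i x\cdot\xi}\,\mu(d\xi).$$
Write $\lambda$ for Lebesgue measure and $f$ for the density of the absolutely continuous part of $\mu$. Let $N$ be a stationary Poisson process with intensity $\nu$, independent of $Y$.

For $A\subset\mathbb R^d$, the kriging variance $\sigma^2(x;A)$ is the squared distance in $L^2(P)$ from $Y(x)$ to the closed span of the $Y(a)$, $a\in A$. With $K=[0,L]^d$, and with $U$ an independent uniform point of $K$, put
$$\sigma_K^2=\sigma^2(U;N\cap K),\qquad \sigma^2=\sigma^2(0;N).\tag{1.1}$$
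These are random variables, and $\sigma^2$ is stochastically smaller than $\sigma_K^2$. The standard of comparison is
$$\tau(s)=\inf\{\mu(S^c):\lambda(S)\le s\}=\int_0^\infty\big(\lambda\{f>a\}-s\big)_+\,da.\tag{1.2}$$
This continuous function is the error of an ideal filter that retains the best $s$ degrees of freedom per unit volume (cf. Kipnis et al., 2016).

Our principal result is that, with no further assumption on $Y$, for $0<\eta<1$ and every positive $t\ge\tau((1-\eta)\nu)$,
$$E\log\Big(1+\frac{\sigma^2}{t}\Big)\le c(\eta):=\frac4\eta\log\frac9\eta.\tag{1.3}$$
A converse shows that the rate in (1.3) cannot be improved: as regards the error outside a small fraction of space, no system of observations saves more than a small fraction of the samples, apart from a constant factor in the error.

The mean $E[\sigma^2]$ is more delicate, because it also depends on rare gaps in $N$. We show that it is of order $\tau(\nu)$ when $\tau$ satisfies a doubling condition. We also show that $E[\sigma^2]\le C\mu(S^c)$ in two cases where no decay condition is imposed:

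- $S$ is the product of an interval and an arbitrary Borel set, and $\nu\ge C\lambda(S)$;
- $S$ is convex, and $\nu\ge C\lambda(S)\log^2(2d)$.

Here $0<\lambda(S)<\infty$, and $C$ denotes, throughout, an absolute constant that may change from line to line. We have not obtained a mean square bound of this form for arbitrary $S$.

The question comes from Karr (1985, Section 5), who found the best estimator in which the weight of a sample depends only on its own position. On the whole space, for $\mu$ absolutely continuous, its error is $\int R(0)f/(R(0)+\nu f)\,d\xi$. This never decreases faster than $1/\nu$, however smooth the field. Kriging lets the weights depend on the entire configuration. The view that Poisson sampling is suited to all spectra at once goes back to Shapiro/Silverman (1960), who were concerned with identifying the spectrum.

Recovery of bandlimited signals from Poisson samples is discussed by Marvasti (1986). Bass/Gröchenig (2010) show that such samples obey no stability bound that is uniform over space. For an arbitrary set of $s$ frequencies, the standard least squares theory uses on the order of $s\log s$ independent points; see Cohen/Davenport/Leviatan (2013) and the surveys by Sonnleitner/Ullrich (2023) and Krieg/Ullrich (2026).

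The logarithm can be removed by adapting the points to the frequencies (Chkifa/Dolbeault, 2024), or by assuming regular decay (Krieg, 2019). Chen/Goldsmith/Eldar (2017) bound the information lost by universal samplers that use random modulation. Inequality (1.3) requires neither adaptation, decay nor modulation.

Section 2 proves the determinant inequality on which the upper bounds depend. Section 3 derives (1.3), and Section 4 gives the converse. Mean squared error is treated in Section 5.

## 2. A determinant inequality

Let $X_1,X_2,\dots$ be independent and uniform on the torus $\mathbb R^d/\mathbb Z^d$. For $\gamma\in\mathbb Z^d$ put $e_\gamma(x)=e^{2\pi i\gamma\cdot x}$. For finite $\Gamma\subset\mathbb Z^d$, let $T(\Gamma)$ be the span of the $e_\gamma$, $\gamma\in\Gamma$, with the $L^2$ norm, and let
$$D_n(\Gamma)=\det\Big(\sum_{i\le n}e_\gamma(X_i)\overline{e_{\gamma'}(X_i)}\Big)_{\gamma,\gamma'\in\Gamma},\qquad D_n(\emptyset)=1.$$
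By Hadamard's inequality $D_n(\Gamma)\le n^{|\Gamma|}$, wherever the points lie.

**(2.1) THEOREM.** For every $\Gamma\subset\mathbb Z^d$ with $s$ elements and every $n\ge s$,
$$E\log D_n(\Gamma)\ \ge\ s\log\frac{(n-s+1)^2}{e^2(n+1)}.$$

PROOF. List $\Gamma$ in lexicographic order as $\gamma_1<\dots<\gamma_s$, and let $\Gamma_j=\{\gamma_1,\dots,\gamma_j\}$. For $n\ge j$ the determinant $D_n(\Gamma_j)$ is a nonzero trigonometric polynomial in $X_1,\dots,X_n$. Hence $\ell(n,j)=E\log D_n(\Gamma_j)$ is finite.

Fix $j<s$, and call $g$ monic if $g\in e_{\gamma_{j+1}}+T(\Gamma_j)$. Jensen's formula, applied to one variable at a time (cf. Mahler, 1962), gives
$$\int\log|g(x)|\,dx\ge0\qquad\text{for monic } g.\tag{2.2}$$
For $m\ge j$,
$$F_m:=\frac{D_m(\Gamma_{j+1})}{D_m(\Gamma_j)}=\min_{g\text{ monic}}\ \sum_{i\le m}|g(X_i)|^2.$$
Let $g_m$ be the minimizer. For $h\in T(\Gamma_j)$ write $\|h\|_m^2=\sum_{i\le m}|h(X_i)|^2$, and let $\kappa$ be the supremum of $|h(X_{m+1})|^2$ over $\|h\|_m\le1$. The determinant formula for a rank one perturbation gives $1+\kappa=D_{m+1}(\Gamma_j)/D_m(\Gamma_j)$. Since $g_m$ is orthogonal to $T(\Gamma_j)$ on the first $m$ points,
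$$F_{m+1}-F_m=\min_h\big\{\|h\|_m^2+|(g_m+h)(X_{m+1})|^2\big\}=|g_m(X_{m+1})|^2\,\frac{D_m(\Gamma_j)}{D_{m+1}(\Gamma_j)}.$$

Let $1\le M\le n-j$. Then $F_n$ is at least the sum of its last $M$ increments, hence at least $M$ times their geometric mean. In this mean the determinants telescope. Moreover $E\log|g_m(X_{m+1})|\ge0$, by (2.2) and independence. Therefore
$$\ell(n,j+1)\ge\Big(1-\frac1M\Big)\ell(n,j)+\frac1M\,\ell(n-M,j)+\log M.\tag{2.3}$$

We now prove the bound for $\Gamma_j$, for all $n\ge j$, by induction on $j$. It is trivial for $j=0$. Assume it for $j$, let $k=n-j\ge1$, and take $M=\lceil k^2/(n+1)\rceil\le k$. Let $Z$ equal $k+1-M$ with probability $1/M$, and $k+1$ otherwise. By (2.3) and the induction hypothesis,
$$\ell(n,j+1)\ge\log\frac{k^2}{n+1}+j\log\frac{k^2}{e^2(n+1)}+2j\,E\log\frac Zk.$$
We have $M-1<k^2/(n+1)$, and so $k+1-M>k(j+1)/(n+1)$. Consequently
$$E\log\frac Zk\ge1-E\Big[\frac kZ\Big]=-\frac{M-1}{(k+1)(k+1-M)}\ge-\frac1{j+1}.$$
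Thus $\ell(n,j+1)\ge(j+1)\log\big(k^2/(e^2(n+1))\big)$, as required. □

When $s=(1-\eta)n$, the loss relative to Hadamard's bound is a factor of order at most $\eta^{-2}$ per frequency. The exponent is best possible.

**(2.4) PROPOSITION.** If $\alpha<2$, there is no $a>0$ such that, for all $\Gamma$ and all $n>s=|\Gamma|$,
$$E\log D_n(\Gamma)\ge s\log\big(an(1-s/n)^\alpha\big).$$

PROOF. Take $d=1$, $\Gamma=\{0,\dots,s-1\}$ and $k=n-s$. Put $z_i=e_1(X_i)$ and $P(z)=\prod_{i\le n}(z-z_i)$. Let $\Delta$ be the Vandermonde product of all the $z_i$, and $\Delta_J$ that of the $z_i$, $i\in J$. By the Cauchy–Binet formula,
$$D_n(\Gamma)=|\Delta|^2\sum_{|J|=k}|\Delta_J|^2\prod_{j\in J}|P'(z_j)|^{-2}.$$
Here $E\log|\Delta|=0$ (cf. Tucci/Whiting, 2014) and $|\Delta_J|^2\le k^k$.

Each $-\log|P'(z_j)|$ is a sum of $n-1$ independent, centered variables having an exponential moment. The maximum over $j$ therefore has mean at most $C\sqrt{n\log n}$, and
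$$E\log D_n(\Gamma)\le k\log(en)+Ck\sqrt{n\log n}.$$
For $k=\lfloor\sqrt{n/\log n}\rfloor$ this is $O(n)$, whereas the proposed lower bound is $(1-\alpha/2+o(1))\,n\log n$. □

## 3. State estimation at typical points

The following theorem contains (1.3).

**(3.1) THEOREM.** Let $0<\eta<1$, and let $t>0$ satisfy $t\ge\tau((1-\eta)\nu)$. Then
$$\limsup_{L\to\infty}E\log\Big(1+\frac{\sigma_K^2}{t}\Big)\le c(\eta).$$

In particular $\sigma^2=0$ almost surely when $\lambda\{f>0\}<\nu$, whatever the singular part of $\mu$.

We first treat a periodic field observed with noise. Fix $t>0$ and summable weights $\beta_\gamma\ge0$, and put $\varphi_x=(\sqrt{\beta_\gamma}\,e_\gamma(x))_\gamma\in\ell^2(\mathbb Z^d)$. For a finite list $A$ of points of the torus define
$$v(x;A)=\min_w\Big\{\Big\|\varphi_x-\sum_{a\in A}w_a\varphi_a\Big\|^2+t\sum_{a\in A}|w_a|^2\Big\}.$$
This quantity is translation invariant, decreases when points are added to $A$, and is at most $\sum\beta_\gamma$. We write $v_n=v(0;X_1,\dots,X_n)$.

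Solving the minimization gives $v(x;A)=\langle B_A^{-1}\varphi_x,\varphi_x\rangle$, where $B_A=I+t^{-1}\sum_{a\in A}\varphi_a\varphi_a^*$. Hence
$$\det B_{A\cup x}=\big(1+v(x;A)/t\big)\det B_A\tag{3.2}$$
and
$$v(x;A)=\sup\Big\{|g(x)|^2:\ g=\sum_\gamma\sqrt{\beta_\gamma}\,u_\gamma e_\gamma,\ \ \|u\|^2+\frac1t\sum_{a\in A}|g(a)|^2\le1\Big\}.\tag{3.3}$$

**(3.4) PROPOSITION.** Let $n\ge1$. If $|\Gamma|\le(1-\eta)n$ and $\sum_{\gamma\notin\Gamma}\beta_\gamma\le t$, then $E\log(1+v_n/t)\le c(\eta)$.

PROOF. We express prediction error as an increment of information, a familiar device (cf. Haussler/Opper, 1997). Let $I_n=E\log\det B_{X_1,\dots,X_n}$. By (3.2), $I_{n+1}-I_n=E\log(1+v_n/t)$, and this decreases with $n$. Expansion in principal minors gives
$$\det B_{X_1,\dots,X_n}=\sum_{F\text{ finite}}D_n(F)\prod_{\gamma\in F}\frac{\beta_\gamma}t.$$
By Hadamard's inequality,
$$I_n\le\sum_{\gamma}\log(1+n\beta_\gamma/t)\le n+\sum_{\gamma\in\Gamma}\log(1+n\beta_\gamma/t).\tag{3.5}$$

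Put $m=\lfloor(1-\eta/2)n\rfloor$ and $b=\eta^2n/(4e^2)$. Then $m\ge|\Gamma|$, $m-|\Gamma|+1\ge\eta n/2$ and $m+1\le n$. So Theorem (2.1) gives $E\log D_m(F)\ge|F|\log b$ for every $F\subset\Gamma$. Retain only these $F$ in the expansion, and apply Jensen's inequality to the convex function $(y_F)\mapsto\log\sum_F e^{y_F}$. The result is
$$I_m\ge\sum_{\gamma\in\Gamma}\log(1+b\beta_\gamma/t).\tag{3.6}$$

Subtracting (3.6) from (3.5),
$$\frac{\eta n}2\,E\log(1+v_n/t)\le I_n-I_m\le n+|\Gamma|\log\frac nb\le n\log\frac{4e^3}{\eta^2}.$$
Since $4e^3<81$, the proposition follows. □

The next lemma transfers bounds from the torus to $\mathbb R^d$.

**(3.7) LEMMA.** For each $L$ there are weights $\beta_\gamma$, with sum $R(0)$, such that as $L\to\infty$:

a) $\limsup\sum_{\gamma\notin LS}\beta_\gamma\le\mu(S^c)$ for every open set $S$.

b) If $n=n(L)$ satisfies $\limsup n/L^d<\nu$, then $E\psi(\sigma_K^2)\le E\psi(v_n)+o(1)$ for every $t>0$ and every concave, nondecreasing $\psi\ge0$.

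PROOF. Let $\{x\}$ denote the coordinatewise fractional part, and define
$$\tilde R(x-y)=\int_{[0,1]^d}R\big(L\{x+u\}-L\{y+u\}\big)\,du.$$
This is a continuous, positive definite function on the torus. Thus $\tilde R=\sum\beta_\gamma e_\gamma$ with $\beta_\gamma\ge0$ and $\sum\beta_\gamma=R(0)$. For each $y\in\mathbb R^d$ we have $\tilde R(y/L)\to R(y)$. By Lévy's continuity theorem the measures with mass $\beta_\gamma$ at $\gamma/L$ converge weakly to $\mu$, which gives a).

For any coefficients $w_a$,
$$\Big\|\varphi_x-\sum w_a\varphi_a\Big\|^2=\int E\Big|Y(L\{x+u\})-\sum w_aY(L\{a+u\})\Big|^2du.$$
Hence $v(x;A)\ge\int\sigma^2(L\{x+u\};L\{A+u\})\,du$. Take $x$ and the points of $A$ independent and uniform, and apply Jensen's inequality to $\psi$. It follows that
$$E\psi(v_n)\ge E\psi(\sigma^2(U;U_1,\dots,U_n)),$$
where the $U_i$ are independent and uniform on $K$. On the event $N(K)\ge n$, whose probability tends to one, $N\cap K$ contains such a sample. Since $\sigma_K^2\le R(0)$, b) follows. □

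PROOF OF THEOREM (3.1). By continuity in $t$ we may assume that $t>\tau((1-\eta)\nu)$. By continuity of $\tau$ and regularity of Lebesgue measure, there is a nonempty finite union $S$ of open boxes with $\lambda(S)<(1-\eta)\nu$ and $\mu(S^c)<t$.

Let $\Gamma=\mathbb Z^d\cap LS$ and $n=\lceil|\Gamma|/(1-\eta)\rceil$, so that $n/L^d\to\lambda(S)/(1-\eta)<\nu$. By Lemma (3.7a), Proposition (3.4) applies for large $L$. Lemma (3.7b), with $\psi(y)=\log(1+y/t)$, completes the proof. □

## 4. Comparison with arbitrary observations

For each cube $K$, suppose that at most $\nu_0\lambda(K)$ square integrable random variables are observed. They may be values of $Y$, filter outputs or anything else, and they may be chosen with knowledge of $R$. Let $\rho_K(x)$ be the squared distance from $Y(x)$ to their linear span. The following bound uses the trace argument of Landau (1967).

**(4.1) PROPOSITION.** Let $0\le\delta<1/3$, and let $G_K\subset K$ be Borel sets with $\lambda(K\setminus G_K)\le\delta\lambda(K)$. Then, along any sequence $L\to\infty$,
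$$\liminf\frac1{\lambda(K)}\int_{G_K}\rho_K(x)\,dx\ \ge\ \frac{1-3\delta}2\ \tau\Big(\frac{\nu_0}{1-3\delta}\Big).$$

PROOF. Let $Q$ be the operator on $L^2(G_K)$ with kernel $R(x-y)$, and let $n(a)$ count its eigenvalues exceeding $a$. This operator is the sum of one of rank at most $\nu_0\lambda(K)$ and a positive one with trace $\int_{G_K}\rho_K$. Therefore
$$\int_{G_K}\rho_K\ge\int_0^\infty\big(n(a)-\nu_0\lambda(K)\big)_+\,da.\tag{4.2}$$

For $a>0$ the set $S_a=\{f>a\}$ has finite measure. Let $k_a$ be the inverse Fourier transform of its indicator, and let $Q_a$ be the operator on $L^2(G_K)$ with kernel $k_a(x-y)$. Then $0\le Q_a\le I$, $Q\ge aQ_a$, and $\operatorname{tr}Q_a=\lambda(S_a)\lambda(G_K)$. Since $\int|k_a|^2=\lambda(S_a)$,
$$\operatorname{tr}Q_a^2\ge\lambda(S_a)\big[(1-o(1))\lambda(K)-2\lambda(K\setminus G_K)\big].$$
On $[0,1]$ we have $1(y>1/2)\ge2y^2-y$. It follows that
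$$n(a/2)\ge2\operatorname{tr}Q_a^2-\operatorname{tr}Q_a\ge(1-3\delta-o(1))\,\lambda(S_a)\lambda(K).$$
Substitute in (4.2), and use Fatou's lemma and (1.2). □

Together with Theorem (3.1) this gives the optimality property stated in the abstract.

**(4.3) THEOREM.** Let $0<\delta<1/4$ and $t>0$. Suppose that for arbitrarily large cubes $K$ some system of at most $\nu_0\lambda(K)$ observations has $\rho_K\le t$ outside a subset of $K$ of measure $\delta\lambda(K)$. Then for Poisson samples of intensity $\nu\ge\nu_0/(1-4\delta)$,
$$\limsup_{L\to\infty}P\big\{\sigma_K^2>8e^{c(\delta)/\delta}\,t\big\}\le\delta.$$

PROOF. We have $(1-\delta)\nu\ge\nu_0/(1-3\delta)$. So Proposition (4.1) gives $\tau((1-\delta)\nu)\le2t/(1-3\delta)\le8t$. Apply Theorem (3.1), with $\eta=\delta$ and with $8t$ in place of $t$, and then Markov's inequality. □

## 5. Mean squared error

With $\delta=0$, Proposition (4.1) shows that no system of rate $\nu$ has limiting average error below $\tau(\nu)/2$. We now seek corresponding upper bounds for $E[\sigma^2]$.

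We repeatedly split a sample into independent parts. The error for the whole sample is at most the smallest of the errors for the parts, so tail probabilities multiply. Note also that $c(1/2)<24$.

The first consequence is a counterpart, for random fields, of the theorem of Krieg (2019).

**(5.1) PROPOSITION.** For every spectrum,
$$E[\sigma^2]\le e^{48}\sum_{k\ge1}2^{1-k}\,\tau\Big(\frac{\nu}{2k}\Big).$$
If $\tau(s/2)\le a\tau(s)$ for $0<s\le\nu$, then $E[\sigma^2]\le C_a\tau(\nu)$, where $C_a$ depends only on $a$.

PROOF. Split $N$ into $k$ Poisson processes of intensity $\nu/k$. By (1.3) and Markov's inequality, $P\{\sigma^2>e^{48}\tau(\nu/2k)\}\le2^{-k}$. Summing over $k$ gives the first assertion. Under the doubling condition $\tau(\nu/2k)\le a^{\lceil\log_22k\rceil}\tau(\nu)$, which gives the second. □

When $\tau$ decreases very rapidly, this series can be far larger than $\tau(\nu/C)$. The next theorem makes no assumption about decay.

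**(5.2) THEOREM.** Let $S\subset\mathbb R^d$ be compact, $\theta$ a unit vector, $0<w\le W$ and $s>0$. Suppose that $\lambda(S+[0,w]\theta)\le s$, and that every line parallel to $\theta$ meets $S$ in a set of diameter at most $W$. If $\nu\ge Cs\log^2(2W/w)$, then
$$E[\sigma^2]\le C\mu(S^c).$$

We shall show that at a typical point the error remains controlled even after the worst possible deletion of $H$ samples. The following lemma converts such robustness into a tail bound that is exponential in $H$. Its proof is a one-sided form of the coupling of Marton (1986).

**(5.3) LEMMA.** Let $\mathcal D$ be a measurable family of finite point configurations on the torus, closed under deletion of points, and let $n\ge4$. Suppose that, with probability at least $3/4$, at least $H$ points must be deleted from $X_1,\dots,X_n$ to obtain a member of $\mathcal D$. Then
$$P\{(X_1,\dots,X_{4n})\in\mathcal D\}\le e^{-H/2}.$$

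PROOF. Call this probability $p$, and assume $p>0$. Under the law conditioned on $\mathcal D$, let $\rho_i$ be the density of the $i$th point given its predecessors. The chain rule for relative entropy gives $\sum_iE\int\rho_i\log\rho_i=\log(1/p)$.

Generate the conditioned sample as follows. At step $i$, with probability $1/2$, propose a fresh uniform point $x$ and accept it with probability $\min(1,2\rho_i(x))$. If no point is accepted, draw one from the density proportional to $(\rho_i-1/2)_+$. The point so obtained has density $\rho_i$. The conditional probability that a proposal is made and rejected is
$$\int(1/2-\rho_i)_+\le\int(\rho_i\log\rho_i-\rho_i+1)=\int\rho_i\log\rho_i,$$
because $y\log y-y+1\ge(1-y)^2/2\ge1/2-y$ on $[0,1]$. Thus the expected number of rejections is at most $\log(1/p)$.

By Chebyshev's inequality there are at least $n$ proposals with probability at least $3/4$. Given the steps at which they occur, the proposals are independent and uniform. The accepted ones form a member of $\mathcal D$. Hence there are at least $H$ rejections with probability at least $9/16$, and $\log(1/p)\ge H/2$. □

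We also need the exchange argument from the theory of $D$-optimal designs.

**(5.4) LEMMA.** Let $Z\subset\mathbb C^n$ be a subspace of dimension $k$. For all but at most $2k(H+1)$ indices $i$,
$$|z_i|^2\le\sum_{j\notin J}|z_j|^2\qquad\text{whenever } z\in Z\text{ and }|J|\le H.$$

PROOF. We claim that every index set $I$ has a subset $F$ with $|F|\le2k$ such that $|z_i|^2\le\sum_{j\in F}|z_j|^2$ for all $i\in I$ and $z\in Z$.

We may suppose that $|I|>2k$ and that the restriction of $Z$ to $I$ has dimension $k'\ge1$. Fix a basis of this restriction, and let $G(F)$ be its Gram determinant over the coordinates in $F$. Choose $F\subset I$ of size $2k$ maximizing $G$. For $i\in I\setminus F$, the Cauchy–Binet formula gives
$$(2k+1-k')\,G(F\cup i)=\sum_{j\in F\cup i}G\big((F\cup i)\setminus j\big)\le(2k+1)\,G(F).$$
So $G(F\cup i)/G(F)\le2$. This ratio equals $1+\sup_z\big(|z_i|^2/\sum_{j\in F}|z_j|^2\big)$, which proves the claim.

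Apply the claim $H+1$ times, each time to the indices not yet selected. Any $J$ with $|J|\le H$ misses one of the selected sets. Hence every unselected index has the required property. □

Return to the periodic model of Section 3, and let $\theta=(1,0,\dots,0)$. In the next proof the deleted points are removed by a polynomial that vanishes on them, as in the decoding of Reed–Solomon codes. Nazarov (1993) uses small shifts in a related way.

**(5.5) LEMMA.** Let $w,s$ be positive integers and $\Lambda\ge2$. Suppose that $\Gamma\subset\mathbb Z^d$ satisfies:

a) $\Gamma'=\Gamma+\{0,\dots,w\}\theta$ has at most $s$ elements;

b) two points of $\Gamma$ on a line parallel to $\theta$ are at most $\Lambda w/2$ apart;

c) $\sum_{\gamma\notin\Gamma}\beta_\gamma\le t$.

Let $k=8+\lceil\log_2\Lambda\rceil$ and $n=2ks$, and let $H$ be an integer with $1300\le H\le w$. Then, with probability at least $3/4$, we have $v(0;A)\le\Lambda^{12H}t$ for every $A$ obtained from $X_1,\dots,X_n$ by deleting fewer than $H$ points.

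PROOF. By scaling take $t=1$. Put
$$M=\Lambda H^4,\qquad r=n/M,\qquad\varepsilon=s\Lambda^{-2H}.$$
For a function $g$ write $\bar g=(g(X_i))_{i\le n}\in\mathbb C^n$. Let $\Phi:T(\Gamma')\to\mathbb C^n$ be the map $g\mapsto\bar g$.

*Step 1: three small subspaces.* Let $V\subset T(\Gamma')$ be spanned by the eigenvectors of $\Phi^*\Phi$ with eigenvalue at most $\varepsilon$. Let $v'_n$ be the variable $v_n$ for weights equal to $1/\varepsilon$ on $\Gamma'$ and zero elsewhere. Integration over $x$ and translation invariance give $E[v'_n]=E\operatorname{tr}(\varepsilon+\Phi^*\Phi)^{-1}$. Also $v'_n\le s/\varepsilon$.

Proposition (3.4), applied to $k$ groups of $2s$ points, gives
$$P\{v_n'>\Lambda^H\}\le\Big(\frac{24}{H\log\Lambda}\Big)^k\le H^{-k/2}\le\frac1M.$$
Therefore
$$E\dim V\le2\varepsilon E[v'_n]\le2s(\Lambda^{-H}+1/M)\le r.$$
With probability at least $7/8$, then, $\dim V\le8r$. Fix a sample for which this holds.

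The map taking $u$ to the sample values of $\sum_{\gamma\notin\Gamma}\sqrt{\beta_\gamma}u_\gamma e_\gamma$ has squared Hilbert–Schmidt norm at most $n$. So at most $r$ of its squared singular values exceed $M$. Hence there is a subspace $Z_0\subset\mathbb C^n$, of dimension at most $r$, such that the image of the unit ball lies within $\sqrt M$ of $Z_0$.

Likewise $\Phi$ has squared Hilbert–Schmidt norm at most $ns$. So there is a subspace $Z_1\subset\mathbb C^n$, of dimension at most $r$, with
$$\operatorname{dist}(\Phi g,Z_1)\le\sqrt{Ms}\,\|g\|,\qquad g\in T(\Gamma').\tag{5.6}$$

*Step 2: multiplication.* Let $J\subset\{1,\dots,n\}$ with $|J|\le H$, and let $g=\sum\sqrt{\beta_\gamma}u_\gamma e_\gamma$ satisfy
$$\|u\|^2+\sum_{j\notin J}|g(X_j)|^2\le1.\tag{5.7}$$
We shall show that $\bar g$ is close to a small subspace that depends on neither $g$ nor $J$. Write $g=g_0+g_1$, where $g_0\in T(\Gamma)$ and $g_1$ contains the remaining frequencies.

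Put $h=\lfloor w/H\rfloor\ge w/(2H)$ and $\chi=e_{h\theta}$, and let
$$q=\prod_{j\in J}\big(1-\chi/\chi(X_j)\big).$$
Then $|q|\le2^H$, $q$ vanishes at $X_j$ for $j\in J$, and $qg_0\in T(\Gamma')$. Let $Z_2$ be the span of the spaces obtained by multiplying $Z_0$ coordinatewise by the sample values of $\chi^i$, $0\le i\le H$. Since $qg_0=qg-qg_1$,
$$\operatorname{dist}(\Phi(qg_0),Z_2)\le2^H(1+\sqrt M)\le2^{H+1}\sqrt M.$$

Let $\Psi$ be the pseudo-inverse of the restriction of $\Phi$ to $V^\perp$. Then $\|\Psi\|\le\varepsilon^{-1/2}$, and $\Psi\Phi$ is the orthogonal projection onto $V^\perp$. With $V_1=V+\Psi Z_2$ it follows that
$$\operatorname{dist}(qg_0,V_1)\le2^{H+1}\sqrt{M/\varepsilon},\qquad\dim V_1\le(H+9)r.$$

*Step 3: division.* Expand $1/q$ as a formal power series in $\chi$, and let $p=\sum_{i\le\Lambda H}p_i\chi^i$ be its truncation. Comparison with the series of $(1-\chi)^{-H}$ gives
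$$\sum|p_i|\le\binom{\lfloor\Lambda H\rfloor+H}{H}\le(5\Lambda)^H.$$
The polynomial $pq-1$ contains only powers $\chi^i$ with $i>\Lambda H$. By b), $\Gamma+ih\theta$ is disjoint from $\Gamma$ for such $i$. If $\Pi$ denotes orthogonal projection onto $T(\Gamma)$, we therefore have the exact identity
$$g_0=\Pi(p\,qg_0)=\sum_{i\le\Lambda H}p_i\,\Pi(\chi^iqg_0).$$

Let $V_2$ be the span of the spaces $\Pi(\chi^iV_1)$, $0\le i\le\Lambda H$. Then
$$\operatorname{dist}(g_0,V_2)\le2(10\Lambda)^H\sqrt{M/\varepsilon}.$$
Finally put $Z=Z_0+Z_1+\Phi V_2$. This space depends on the sample, but not on $g$ or $J$. By (5.6) and the choice of $Z_0$,
$$\operatorname{dist}(\bar g,Z)\le\Delta:=3M(10\Lambda^2)^H.$$
Its dimension satisfies
$$\dim Z\le\big(2+(\Lambda H+1)(H+9)\big)r\le3n/H^2.$$

*Step 4: conclusion.* Apply Lemma (5.4) to $Z$. At most $12n/H\le n/8$ indices are exceptional. Let $i$ be any other index, and let $z\in Z$ be nearest to $\bar g$. By (5.7),
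$$|g(X_i)|\le|z_i|+\Delta\le\Big(\sum_{j\notin J}|z_j|^2\Big)^{1/2}+\Delta\le1+2\Delta\le\Lambda^{6H}.$$
By (3.3), such an index satisfies $v(X_i;\{X_j:j\notin J\})\le\Lambda^{12H}$ for every $J$ with $|J|\le H$.

By exchangeability, the index $n$ has this property with probability at least $(7/8)^2>3/4$. Consider only sets $J$ that contain $n$, and translate $X_n$ to the origin. This proves the assertion for $n-1$ uniform points, and hence also for $n$. □

PROOF OF THEOREM (5.2). First assume the hypotheses of Lemma (5.5), and put $H_0=1300$. Lemmas (5.3) and (5.5) give $P\{v_{4n}>\Lambda^{12H}t\}\le e^{-H/2}$ for $H_0\le H\le w$.

Take $m=\lceil12H_0\log_2\Lambda\rceil$ independent groups of $4n$ points, and write $v=v_{4nm}$. Then
$$P\{v>\Lambda^{12H}t\}\le e^{-mH/2}\quad(H_0\le H\le w),\qquad P\{v>e^{48}t\}\le2^{-m},$$
where the second bound comes from Proposition (3.4). Consequently
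$$E[v]\le t\Big(e^{48}+\Lambda^{12H_0}2^{-m}+\sum_{H\ge H_0}\Lambda^{12(H+1)}e^{-mH/2}\Big)+e^{-mw/2}\sum_\gamma\beta_\gamma\le Ct+e^{-w}\sum_\gamma\beta_\gamma.\tag{5.8}$$
The number of points used is $4nm\le Cs\log^2\Lambda$.

Now let $S,\theta,w,W,s$ be as in the theorem. After a rotation, $\theta=(1,0,\dots,0)$. Let $S_a$ be the open $a$-neighborhood of $S$. By compactness we may choose $a$ so small that $\lambda(S_{2a}+[0,w]\theta)<2s$, and that lines parallel to $\theta$ meet $S_a$ in sets of diameter at most $2W$.

Fix $t>\mu(S^c)$, take the weights of Lemma (3.7), and let $\Gamma=\mathbb Z^d\cap LS_a$. For large $L$, conditions a)–c) of Lemma (5.5) hold with $\Lambda=5W/w$, and with $\lfloor Lw\rfloor$ and $\lceil2sL^d\rceil$ in place of $w$ and $s$.

If the constant in the hypothesis on $\nu$ is large enough, then $\limsup4nm/L^d<\nu$. Lemma (3.7b), with $\psi(y)=y$, and (5.8) now give $E[\sigma^2]\le Ct$. Let $t$ decrease to $\mu(S^c)$. □

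**(5.9) COROLLARY.** a) Let $S=I\times S_0$, where $I$ is a compact interval, $S_0\subset\mathbb R^{d-1}$ is any Borel set, and $0<\lambda(S)<\infty$. If $\nu\ge C\lambda(S)$, then $E[\sigma^2]\le C\mu(S^c)$.

b) The same conclusion holds for convex $S$ with $0<\lambda(S)<\infty$, provided that $\nu\ge C\lambda(S)\log^2(2d)$.

c) If $\mu$ is absolutely continuous and all the sets $\{f>a\}$ are convex, then for every $\nu$,
$$E[\sigma^2]\le C\,\tau\Big(\frac{\nu}{C\log^2(2d)}\Big).$$

PROOF. a) By inner regularity we may take $S_0$ compact. Apply Theorem (5.2) with $w=W$ equal to the length of $I$, and with $s=2\lambda(S)$.

b) We may replace $S$ by its closure, which is compact. Let $b$ be the $(d-1)$-dimensional volume of its projection along $\theta$, and put $w=\lambda(S)/b$. Then $\lambda(S+[0,w]\theta)=2\lambda(S)$. The length of a chord parallel to $\theta$ is a concave function on the projection, with mean $w$. Comparison with a cone shows that its maximum $W$ is at most $dw$. Now apply Theorem (5.2).

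c) For each $s>0$ the infimum in (1.2) is attained by a convex set. If $\lambda\{f>0\}\le s$, take $\{f>0\}$. Otherwise choose $a>0$ with $\lambda\{f>a\}\le s\le\lambda\{f\ge a\}$. Take a Minkowski convex combination of these two sets that has measure $s$, using a point of the second set in place of the first if the first is empty. Now apply b). □

Part a) applies, for example, to a space-time field with a band of temporal frequencies and an arbitrary set of spatial frequencies. Part c) covers every radially decreasing spectral density, including that of the Gaussian covariance, for which the doubling condition fails to hold uniformly.

The geometric hypothesis of Theorem (5.2) is used only to multiply and divide by $q$ in Lemma (5.5). Whether $E[\sigma^2]\le C\tau(\nu/C)$ holds for all spectra remains open.
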